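# On the Information Missing from Single-Policy Realizability in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao et al. (2024) proved that offline reinforcement learning (RL) cannot match a policy when only that policy's targets are realizable, even under strong data coverage. Their counterexample hides one bit. We ask how many bits can be hidden, by letting the learner output a list of policies, one of which must be $\varepsilon$-good. The answer is bounded independently of the state space and the function classes. If the policy's value function is realizable, the optimal list has log-size $\Theta(C\log C\cdot H^2/\varepsilon^2)$, where $C$ is the coverage constant and $H$ the effective horizon. If the policy is also optimal and its density ratio is realizable, as in the counterexample, the log-size falls to $\widetilde\Theta(\varepsilon^{-1/2})$ for fixed $C$ and $H$. Under several neighbouring assumptions, no such bound exists.

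## 1 Introduction

Guarantees for offline RL with general function approximation rest on two kinds of assumptions. A *realizability-type* assumption asks a function class to contain one target. A *completeness-type* assumption asks it to contain a target for every member of another class, such as every candidate policy.

Mao et al. (2024) asked whether one can compete with a policy $\widetilde\pi\in\Pi$ while realizing only the targets of $\widetilde\pi$. Their answer is negative, even when $\widetilde\pi$ is optimal, both its value function and its density ratio are realizable, and the data distribution dominates every transition.

Their instance has two candidate policies, so a learner allowed to return both would succeed. This matters because offline learning is often used to shortlist policies for later trials (Konyushkova et al., 2021). For a large class, the lower bound does not say whether the data leave a few candidates or almost all of them.

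**Question 1.** *Under single-policy realizability, how short a list can be guaranteed to contain a good policy? Must it grow with the policy class?*

The logarithm of the list size is the number of bits that someone who knows the environment must send the learner to finish the task. We study it in three settings.

1. (Section 3) With value realizability alone, it is $\Theta(C\log C\cdot H^2/\varepsilon^2)$. The bounds match up to universal constants.
2. (Section 4) With all the information supplied by Mao et al., it is $\widetilde\Theta(\varepsilon^{-1/2})$ for fixed $C$ and $H$, and the list can be taken inside $\Pi$.
3. (Section 5) It is $\Omega(\log|\Pi|)$ with the density ratio alone, with values that are accurate only on reachable states, or under classical exploratory coverage.

## 2 Preliminaries and Related Works

### 2.1 Markov Decision Processes

We consider finite MDPs $(\mathcal S,\mathcal A,P,R,\mu_0,\gamma)$ with $\gamma\in[1/2,1)$, and put $H=1/(1-\gamma)$. Rewards lie in $[0,1-\gamma]$, so the value functions $V_\pi,Q_\pi$ and the return $J(\pi)$ lie in $[0,1]$. Policies are stationary and may be random. A policy is *optimal* if $J(\pi)=J^\star$. It may act badly at states it never visits, so its value function need not be $Q^\star$.

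Write $x=(s,a)$, $q(s,\pi)=\sum_a\pi(a|s)q(s,a)$ and $Pf(x)=\sum_{s'}P(s'|x)f(s')$. Let $P_\pi f=(Pf)(\cdot,\pi)$ and $T_\pi f=R(\cdot,\pi)+\gamma P_\pi f$. The normalized discounted occupancies are $\mu_\pi$ on states and $d_\pi$ on pairs. Telescoping gives, for every $u:\mathcal S\to\mathbb R$,

$$\mathbb E_{\mu_0}u-J(\pi)=H\,\mathbb E_{\mu_\pi}[u-T_\pi u].\tag{1}$$

### 2.2 Offline Policy Learning

The learner receives $N$ independent tuples $(s,a,r,s')$ with $(s,a)\sim d=\mu\times\pi_b$. As in Mao et al., it knows $d$, $\mu_0$ and $\gamma$. The density ratio of $\pi$ is $w_\pi=d_\pi/d$.

**Definition 1** (Coverage). For $C\ge2$, the data have *$C$-coverage* if
$$P(\cdot|x)\le C\mu\ \text{ for all }x,\qquad \mu_0\le C\mu,\qquad \pi_b\ge1/C.$$

This is the pushforward condition of Xie & Jiang (2021). The instance in Theorem 1 of Mao et al. satisfies it with $C=8$. It implies $\mu_\pi\le C\mu$ for all $\pi$. States with $\mu(s)=0$ are never visited, and we discard them.

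**Definition 2** (List learning). A learner with *list size* $L$ outputs at most $L$ policies. It *succeeds* against $\widetilde\pi$ if one of them has return at least $J(\widetilde\pi)-\varepsilon$. It is *proper* if the list lies in $\Pi$.

The policy class $\Pi$, value class $\mathcal Q\subseteq[0,1]^{\mathcal S\times\mathcal A}$ and ratio class $\mathcal W$ are finite. Throughout, $\varepsilon,\beta\in(0,1/2]$, and $c>0$ denotes universal constants.

### 2.3 General Function Approximation and Lower Bounds

Under pushforward coverage, one policy suffices if $Q^\star$ is realizable (Xie & Jiang, 2021). Other positive results realize a regularized optimum (Zhan et al., 2022), or $Q^\star$ and an optimal ratio under a gap condition (Chen & Jiang, 2022). None applies to the value function of $\widetilde\pi$ considered here.

The lower bounds of Foster et al. (2022), Jia et al. (2024), Mao et al. (2024) and Liu et al. (2026) concern a single output. We use the hidden-subset technique of the first three.

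Amortila et al. (2024) use random projections to show that pushforward-coverable MDPs are approximately linear for a given function class. Our Lemma 1 exploits the same compactness, without dependence on the class size.

List outputs are familiar from robust learning (Charikar et al., 2017). List replicability in RL (Zhang et al., 2025) is a different notion, which limits how a learner's output varies between runs. We know of no earlier list-size bounds under single-policy realizability.

## 3 On Value Realizability Alone

**Theorem 1.** *Assume $C$-coverage. There is a learner with*
$$\log L=O\!\left(\frac{C\log C\cdot H^2}{\varepsilon^2}\right),\qquad N=O\!\left(\frac{C^2H^2}{\varepsilon^2}\log\frac{|\Pi||\mathcal Q|}{\beta}\right)$$
*that, with probability at least $1-\beta$, succeeds against every $\widetilde\pi\in\Pi$ with $Q_{\widetilde\pi}\in\mathcal Q$.*

**Theorem 2.** *Let $C\ge8$ and $\varepsilon\le10^{-4}$, and let $A\in[2,C]$ be an integer. For every $N$ there are classes $\Pi,\mathcal Q$ and a family of MDPs such that*

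1. *the MDPs have $A$ actions, a common known reward function and $C$-coverage;*
2. *each has an optimal policy in $\Pi$ whose value function is in $\mathcal Q$.*

*Any learner that succeeds against this policy with probability at least $1/2$ on every member has*
$$\log L\ge c\,C\log A\cdot H^2/\varepsilon^2.$$

The proofs are in Appendix B.

### 3.1 Interpretation of Theorems 1 and 2

Taking $A=\lfloor C\rfloor$ shows that Theorem 1 is optimal in $C$, $H$ and $\varepsilon$ together. With the constants of Mao et al. ($A=2$, $C=8$), the missing information is $\Theta(H^2/\varepsilon^2)$ bits.

The learner cannot decide which candidate value function is true. It can, however, force any two surviving candidates to be about as close as their Bellman backups. Coverage leaves room for only boundedly many separated backups.

The lower bound uses unreachable states to make the data consistent with many conflicting value functions. The conflicts have size $\varepsilon/H$, and on the reachable states they become real losses at every step.

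## 4 On Adding the Density Ratio

**Theorem 3.** *Assume $C$-coverage, and that some optimal $\widetilde\pi\in\Pi$ has $Q_{\widetilde\pi}\in\mathcal Q$ and $w_{\widetilde\pi}\in\mathcal W$. There is a proper learner that succeeds with probability at least $1-\beta$, with*
$$L\le\exp\!\Big(O\Big(\frac{C^2H}{\sqrt\varepsilon}\log^2\frac{CH}{\varepsilon}\Big)\Big)\log\frac2\beta,\qquad N=\mathrm{poly}(C,H,1/\varepsilon)\log\frac{|\Pi||\mathcal Q||\mathcal W|}{\beta}.$$

The exponent of $\varepsilon$ is optimal, even with the other side information of Mao et al.

**Theorem 4.** *Let $C\ge8$ and $\varepsilon\le10^{-4}$. For every $N$ there is a family of two-action MDPs satisfying the assumptions of Theorem 3, in which the learner is also given*

1. *the reward function;*
2. *one kernel $\widetilde P$ that equals $P$ on the support of $d_{\widetilde\pi}$;*
3. *a class of $|\Pi|$ state kernels, one of which equals $P_{\widetilde\pi}$ on all reachable states.*

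*Any learner that succeeds with probability at least $1/2$ on every member has $L\ge\frac15\exp(cC\sqrt{H/\varepsilon})$.*

The proofs are in Appendix C.

### 4.1 Interpretation of Theorems 3 and 4

Theorem 3 uses only the support of the density ratio. About $1/\delta$ bits identify a candidate whose flow out of the true support has density at most $\delta$. The value function and optimality together certify that a single step outside costs essentially nothing. An undetected loss needs two such steps, so it has order $\delta^2$. This produces the square root.

## 5 On the Necessity of the Assumptions

**Proposition 1.** *Let $\varepsilon\le10^{-4}$, and suppose that $\Pi$ contains an optimal policy $\widetilde\pi$. In each case below there are arbitrarily large classes $\Pi$, with all other classes no larger, for which success with probability $1/2$ requires $L\ge|\Pi|^{1/6}/5$. This holds for every $N$, on a sufficiently large state space.*

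*(a) The data have $8$-coverage and $w_{\widetilde\pi}\in\mathcal W$, but there is no value class.*

*(b) The data have $8$-coverage, and some member of $\mathcal Q$ equals $Q_{\widetilde\pi}$ on all reachable states. (Mao et al. call this exploratory accuracy.)*

*(c) All the information of Theorem 4 is given, but coverage is weakened to $d_\pi\le12d$ for all policies.*

*(d) The data have $8$-coverage and $Q_{\widetilde\pi}$ is known, but the learner must be proper.*

The proof is in Appendix D.

### 5.1 Limitations

Our results are information-theoretic. The lists are exponentially long, necessarily so, and we claim no computational efficiency. Theorems 3 and 4 do not match in $C$ and $H$. For two actions, Theorems 1 and 2 differ by a factor $\log C$. Theorems 2 and 4 use data on unreachable states, as Mao et al. do.

## 6 Conclusion

Under strong coverage, single-policy value realizability leaves a bounded amount of information undetermined, however large the classes are. List size also separates assumptions that the single-output lower bound treats alike. A density ratio alone gives no bound. For an optimal comparator, adding it to the value function reduces the missing information from order $\varepsilon^{-2}$ to order $\varepsilon^{-1/2}$, up to logarithms.

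## A Helper Lemmas

Define the norm
$$\|f\|=\max\{\mathbb E_d[yf]:\ |y|\le C^2,\ \mathbb E_d|y|\le1\}.$$
It dominates $\mathbb E_\nu|f|$ for every distribution $\nu\le C^2d$.

**Lemma 1.** *Assume $C$-coverage. If $v_1,\dots,v_L\in[0,1]^{\mathcal S}$ satisfy $\|P(v_i-v_j)\|>2\eta$ for $i\ne j$, then $L\le2\exp(30C\log(eC)/\eta^2)$.*

*Proof.* We follow the standard proof of the dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986; Ledoux & Talagrand, 1991).

Let $g(s)\sim\mathcal N(0,1/\mu(s))$ independently. Each $Pg(x)$ has variance $\sum_sP(s|x)^2/\mu(s)\le C$. Hölder's inequality gives $\|f\|\le(C^2\mathbb E_d|f|^p)^{1/p}$. With $p=2\log(eC)$,
$$\mathbb E\|Pg\|\le C^{2/p}\sqrt{pC}\le B:=\sqrt{15C\log(eC)}.$$

Put $\sigma=\eta/(2B)$ and $U=\{v:\|Pv\|\le\eta\}$. By Markov's inequality, $\mathbb P(\sigma g\in U)\ge1/2$. Since $U$ is symmetric, shifting the Gaussian density gives
$$\mathbb P(\sigma g\in v_i+U)=e^{-\mathbb E_\mu v_i^2/(2\sigma^2)}\,\mathbb E\big[\mathbf 1_U(\sigma g)\cosh(\mathbb E_\mu[v_ig]/\sigma)\big]\ge\tfrac12e^{-1/(2\sigma^2)}.$$
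The sets $v_i+U$ are disjoint, so these probabilities sum to at most one. ∎

**Templates.** A *template* is a family of MDPs, indexed by $\theta$, whose states consist of a *visible state* and a colour, red or blue. Rewards depend only on the visible state. The initial and data distributions do not depend on $\theta$ and give uniform colours, and $\pi_b$ is uniform. The colour of a successor is uniform unless specified.

The template is *balanced* if, for each visible state and action, the law of the visible successor, averaged over the current colour, does not depend on $\theta$.

To *lift* a template, replace each visible state by $2n$ copies, and colour a uniformly random half of them red, independently across visible states. A transition to a coloured state goes to a uniform copy of that colour. The learner sees copies but not colours. Lifting preserves coverage, optimal values, and the value functions and density ratios of policies that depend only on the visible state.

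A *probe* of a visible state is a fresh uniform draw either from its red copies or from all its copies, as specified.

**Lemma 2.** *For a balanced template, the joint law of the dataset and $m$ probes, averaged over colourings, is within total variation $(2N+m)^2/n$ of a law that does not depend on $\theta$.*

*Proof.* Condition on the visible states and colours of all $2N+m$ draws. Two draws give the same copy with probability at most $1/n$. If none do, invariance under permutations of the copies makes the observed copies a uniform tuple of distinct ones, whatever the colours. By balance, the law of the visible record does not depend on $\theta$. ∎

We always choose $n$ so that this distance is at most $1/20$.

**Lemma 3.** *Consider a balanced template with $A$ actions, parameter $\theta\in[A]^m$, and $m$ visible states called contexts. Call action $\theta_j$ right at context $j$. Suppose every $\varepsilon$-optimal policy of every lifted MDP is wrong with probability at most $1/8$ at a probe of a uniform context. If a learner's inputs other than the data do not depend on $\theta$ or the colouring, and it always succeeds with probability at least $1/2$, then $L\ge A^{m/6}/5$.*

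*Proof.* Draw $\theta$ uniformly and probe each context once. Let each listed policy choose an action at every probe. By Markov's inequality, an $\varepsilon$-optimal policy is right at least $3m/4$ times with probability at least $1/2$. Hence some listed policy does so with probability at least $1/4$.

Under the law of Lemma 2 this probability is at least $1/5$, and the answers are independent of $\theta$. Each policy's score is then $\mathrm{Bin}(m,1/A)$. It reaches $3m/4$ with probability at most $\exp(-m\,\mathrm{KL}(\frac34\|\frac1A))\le A^{-m/6}$. A union bound finishes the proof. ∎

In all templates, $\oplus$ and $\ominus$ are absorbing visible states. The only nonzero reward is $1-\gamma$ at $\oplus$, so their values are $1$ and $0$.

## B Proofs of Section 3

### B.1 Proof of Theorem 1

Set $\eta=\varepsilon/(12H)$. We use pairwise tests, as in Yatracos (1985) and Xie & Jiang (2021). For each $q,q'\in\mathcal Q$, fix $y_{q,q'}$ attaining the maximum that defines $\|q-q'\|$.

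**The learner.** Say that $q\in\mathcal Q$ *survives* if, for some $\pi\in\Pi$, the empirical mean of
$$y(s,a)\big(q(s,a)-r-\gamma q(s',\pi)\big)$$
has absolute value at most $\eta$ for all these tests $y$. Put $v_q=q(\cdot,\pi)$ for one such $\pi$. Choose a maximal set of survivors with pairwise distances greater than $6\eta$, and output their greedy policies.

The displayed variable has magnitude and variance at most $C^2$. By Bernstein's inequality, with probability at least $1-\beta$ all $|\Pi||\mathcal Q|^3$ empirical means are within $\eta$ of their expectations. We work on this event.

**List size.** For survivors $q,q'$ and $y=y_{q,q'}$,
$$\|q-q'\|=\mathbb E_d[y(q-q')]\le\gamma\mathbb E_d[yP(v_q-v_{q'})]+4\eta\le\|P(v_q-v_{q'})\|+4\eta.$$
The chosen survivors therefore satisfy the hypothesis of Lemma 1, which bounds $L$.

**Success.** If $\widetilde\pi\in\Pi$ and $Q=Q_{\widetilde\pi}\in\mathcal Q$, then $Q$ survives. By maximality, some chosen $q$ has $\|Q-q\|\le6\eta$. Let $\widehat\pi$ be greedy for $q$. By (1),
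$$\begin{aligned}J(\widetilde\pi)-J(\widehat\pi)&=H\,\mathbb E_{\mu_{\widehat\pi}}[Q(s,\widetilde\pi)-Q(s,\widehat\pi)]\\&\le H\,\mathbb E_{\mu_{\widehat\pi}}\big[|Q-q|(s,\widetilde\pi)+|Q-q|(s,\widehat\pi)\big]\le12H\eta=\varepsilon.\qquad∎\end{aligned}$$

### B.2 Proof of Theorem 2

**Parameters.** Let $\Delta=48\varepsilon/H$ and $G=\lfloor C/2\rfloor$. Let $k$ be the largest odd integer at most $(48\Delta)^{-2}$, and put $m=Gk\ge cCH^2/\varepsilon^2$.

Given that one of $k$ uniform signs is positive, their sum is positive with probability $\frac12+\alpha$, where
$$\alpha=2^{-k}\binom{k-1}{(k-1)/2}\ge\frac1{3\sqrt k}.$$
Define
$$\rho=\frac{2\Delta}{\gamma\alpha}\le\frac14,\qquad b=\frac1{1+\gamma}-\rho\gamma\Big(\frac12+\alpha\Big).$$
Then $b\ge1/4$ and $b+\Delta\le2/3$.

**MDP structures.** The visible states are an initial state $\mathfrak s$, the states $\oplus,\ominus$, contexts $(g,i)\in[G]\times[k]$, and *codes* $(g,z)\in[G]\times\{\pm1\}^{k\times A}$. At context $(g,i)$ under action $a$, put $\omega=\mathbf 1\{a\ne\theta_{g,i}\}$.

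- The state $\mathfrak s$ moves to a uniform red context.
- A red context moves to a uniform red context with probability $\gamma$, to $\oplus$ with probability $1-\gamma-\Delta\omega$, and otherwise to $\ominus$.
- A blue context moves with probability $\rho$ to a uniform code $(g,z)$ with the same $g$ and with $z_{i,a}=1$. It moves to $\oplus$ with probability $b+\Delta\omega$, and otherwise to $\ominus$.
- A code moves to $\oplus$ under action $1$, and to $\ominus$ under the other actions.

The terms in $\omega$ cancel between the colours, so the template is balanced.

**Function classes.** The policy $\pi_\theta$ takes the right action at each context. At a code $(g,z)$ it takes action $1$ if $\sum_iz_{i,\theta_{g,i}}>0$, and action $2$ otherwise.

Its value at a red context solves $v=\gamma(\gamma v+1-\gamma)$, so $v=\gamma/(1+\gamma)$. From a red context, the expected value of the next state is
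$$\gamma v+1-\gamma-\Delta\omega=\frac1{1+\gamma}-\Delta\omega.$$
From a blue context it is
$$b+\Delta\omega+\rho\gamma\Big(\frac12+\alpha-\alpha\omega\Big)=\frac1{1+\gamma}-\Delta\omega.$$
Thus the value function $q_\theta$ of $\pi_\theta$ in MDP $\theta$ does not depend on colour. The classes $\Pi=\{\pi_\theta\}$ and $\mathcal Q=\{q_\theta\}$ give exact realizability for every colouring.

**Data distribution.** Give the contexts, the codes and $\ominus$ mass $1/4$ each, uniformly within each group. Give $\mathfrak s$ and $\oplus$ mass $1/8$ each. Transitions into codes have density at most $8G\rho\le C$ relative to $\mu$. All other transitions, and $\mu_0$, have density at most $8$.

**Suboptimality.** Blue contexts and codes are unreachable. A policy that is wrong with probability $p$ at a uniform red context has return $\gamma^2(1-\gamma-\Delta p)/(1-\gamma^2)$. So $\pi_\theta$ is optimal, and the loss is $48\varepsilon p\gamma^2/(1+\gamma)\ge8\varepsilon p$. Lemma 3 with red probes gives $L\ge A^{m/6}/5$. Since $m\ge100$, the theorem follows. ∎

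## C Proofs of Section 4

### C.1 The Learner of Theorem 3

Set
$$\delta=\frac{\sqrt\varepsilon}{6CH},\quad k=\Big\lceil\frac C\delta\log\frac{16C}{\delta^2}\Big\rceil,\quad\tau=\frac{\delta^2}{16kC^2},\quad\zeta=\frac{\tau\delta^2}{2C}\le\delta^2.$$

**Claims.** A *claim* $i$ is a triple $(\pi_i,q_i,W_i)$. Here $\pi_i\in\Pi$, $q_i\in\mathcal Q$, and $W_i=\{s:w(s,\cdot)\not\equiv0\}$ for some $w\in\mathcal W$. Write $v_i=q_i(\cdot,\pi_i)$.

The claim is *true* in $M$ if $\pi_i$ is optimal, $q_i=Q_{\pi_i}$, and $W_i$ is the support of $\mu_{\pi_i}$. In that case $\mu_0(W_i)=1$, the policy never leaves $W_i$, and $v_i=V^\star$ on $W_i$. The last fact holds because an improvement from any visited state would improve the return.

**Tests.** Define
$$\Lambda(f)=\max\{\mathbb E_\mu[yf]:\ 0\le y\le C,\ \mathbb E_\mu y\le1\}\ge0.$$
We have $\mathbb E_\mu f\le\Lambda(f)$, and coverage gives $Pf\le\Lambda(f)$ pointwise. For each ordered pair of claims, put
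$$D_{ij}=\mathbf 1_{W_i\cap W_j}(v_j-v_i),\qquad g_{ij}=\mathbf 1_{W_j}\big(v_j-q_i(\cdot,\pi_j)\big)^+.$$
Let $\mathcal Y$ contain, for each pair, the functions $\mathbf 1_{W_i\cap W_j}$ and $\mathbf 1\{g_{ij}>0\}$, and a maximizer for $\Lambda(D_{ij})$ supported on $W_i\cap W_j$. The *residuals* of claim $j$ in an MDP are
$$\mathbb E_\mu[\mathbf 1_{W_j}P_{\pi_j}\mathbf 1_{W_j^c}]\quad\text{and}\quad\mathbb E_\mu[y(v_j-T_{\pi_j}v_j)],\ \ y\in\mathcal Y.$$
They vanish for a true claim.

After weighting by $\pi_j/\pi_b$, each residual is the mean of a known function of one sample, bounded by $C^2$. By Hoeffding's inequality, $N=O(C^4\zeta^{-2}\log(|\Pi||\mathcal Q||\mathcal W|/\beta))$ samples estimate all residuals within $\zeta/2$, with probability at least $1-\beta/2$. Let $\mathcal J$ be the set of claims whose estimates are all at most $\zeta/2$ in absolute value.

**Output.** Call $(M,i)$ *admissible* if

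- $M$ has $C$-coverage for the given $d$ and $\mu_0$;
- $i\in\mathcal J$ is true in $M$;
- all residuals in $M$ of all claims in $\mathcal J$ are at most $\zeta$ in absolute value.

When the estimates are accurate, the real MDP with its true claim is admissible.

The learner chooses a distribution on $\Pi$ that maximizes the worst-case probability of drawing an $\varepsilon$-optimal policy, over admissible pairs. It outputs $\lceil2C^{2k}\log(2/\beta)\rceil$ independent draws. If no pair is admissible, it outputs any member of $\Pi$.

### C.2 Proof of Theorem 3

Say that *$j$ barely leaves $i$ in $M$* if, in $M$,
$$\mathbb E_\mu\big[\mathbf 1_{W_j}P_{\pi_j}(\mathbf 1_{W_i^c}f)\big]\le\delta\,\mathbb E_\mu f+\delta^2\quad\text{for all }f:\mathcal S\to[0,1].\tag{2}$$
Admissible pairs $(M,i)$ and $(M',j)$ are *compatible* if $j$ barely leaves $i$ in $M$ and $i$ barely leaves $j$ in $M'$.

**Lemma 4.** *If $(M,i)$ and $(M',j)$ are compatible, then $\pi_j$ is $\varepsilon$-optimal in $M$.*

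**Lemma 5.** *For every finitely supported distribution $p$ on admissible pairs, some admissible pair is compatible with a draw from $p$ with probability at least $C^{-2k}/2$.*

Consider the game in which one player picks $\pi\in\Pi$, the other picks an admissible pair, and the payoff is the indicator that $\pi$ is $\varepsilon$-optimal. It has finitely many distinct payoff columns. By the two lemmas and the minimax theorem, its value is at least $C^{-2k}/2$. When the estimates are accurate, all the learner's draws therefore fail with probability at most $\beta/2$. Substituting $k$ gives the stated list size. ∎

### C.3 Proof of Lemma 4

Work in $M$. Abbreviate $T=T_{\pi_j}$, $Kf=\mathbf 1_{W_j}P_{\pi_j}f$, $D=D_{ij}$, $g=g_{ij}$ and $\lambda=\Lambda(D)$. Then $KD\le\lambda$ pointwise, $\mathbb E_\mu K\mathbf 1_{W_j^c}\le\zeta$, and $q_i(\cdot,\pi_j)=Tv_i$.

**A first-order bound.** We have $v_j-v_i\le D+\mathbf 1_{W_i^c}+\mathbf 1_{W_j^c}$. The test $y=\mathbf 1\{g>0\}$ and (2) give
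$$\mathbb E_\mu g=\mathbb E_\mu[y(v_j-Tv_i)]\le\zeta+\gamma\mathbb E_\mu[yK(v_j-v_i)]\le\lambda+\delta+\delta^2+2\zeta\le\lambda+4\delta.\tag{3}$$

**Using optimality.** Define
$$u=\mathbf 1_{W_i}v_i+\mathbf 1_{W_i^c}Tv_i,\qquad h=\mathbf 1_{W_i\cap W_j}(v_i-Tu).$$
Since $u\le V^\star$, we have $Tu\le V^\star$. Since $v_i=V^\star$ on $W_i$, it follows that $h\ge0$.

Also $v_j-u\le D+\mathbf 1_{W_i^c}g+\mathbf 1_{W_j^c}$. For any test $y\in\mathcal Y$ supported on $W_i\cap W_j$, inequalities (2) and (3) give
$$\begin{aligned}\mathbb E_\mu[y(D+h)]&=\mathbb E_\mu[y(v_j-Tu)]\le\zeta+\gamma\mathbb E_\mu[yK(v_j-u)]\\&\le\zeta+\gamma\lambda+C\big(\delta(\lambda+4\delta)+\delta^2\big)+C\zeta\\&\le\Big(1-\frac1{2H}\Big)\lambda+7C\delta^2.\end{aligned}\tag{4}$$
The last step uses $C\delta\le1/(2H)$.

Take $y$ to be the maximizer for $\Lambda(D)$. Since $h\ge0$, we get $\lambda\le14CH\delta^2$. The same argument in $M'$, with the claims exchanged, gives $\Lambda(-D)\le14CH\delta^2$. Now (4) with $y=\mathbf 1_{W_i\cap W_j}$ yields
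$$\mathbb E_\mu h\le28CH\delta^2.$$

**The return of $\pi_j$.** Let $\rho=\mu_{\pi_j}\le C\mu$. It satisfies the flow equation $\rho=(1-\gamma)\mu_0+\gamma\rho P_{\pi_j}$, and $\mu_0(W_i\cap W_j)=1$. We bound $\mathbb E_\rho[u-Tu]$ on three regions.

- On $W_i\cap W_j$ the integrand is $h$, which contributes at most $28C^2H\delta^2$.
- On $W_j^c$ the integrand is at most $1$. The flow equation gives $\rho(W_j^c)\le\gamma\rho(W_j^c)+C\zeta$, so the contribution is at most $CH\zeta$.
- On $W_j\setminus W_i$ the integrand is $\gamma P_{\pi_j}(v_i-u)\le\ell:=K\mathbf 1_{W_i^c}$. By (2), $\mathbb E_\mu\ell\le2\delta$. The flow equation and a second use of (2) give
$$\mathbb E_\rho[\mathbf 1_{W_i^c}\ell]\le C\,\mathbb E_\mu K(\mathbf 1_{W_i^c}\ell)+\rho(W_j^c)\le3C\delta^2+CH\zeta.$$

Since $\mathbb E_{\mu_0}u=J^\star$, identity (1) gives $J^\star-J(\pi_j)\le33C^2H^2\delta^2\le\varepsilon$. ∎

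### C.4 Proof of Lemma 5

The idea of describing a set by a small fingerprint comes from graph containers (Kleitman & Winston, 1982). We sample the fingerprint, as in dependent random choice (Fox & Sudakov, 2011).

Put $\phi_j(s,a)=\mathbf 1_{W_j}(s)\pi_j(a|s)/\pi_b(a|s)\le C$. For a claim occurring in $p$, we have $\mathbb E_d\phi_j=\mu(W_j)\in[1/C,1]$, because $\mu_0(W_j)=1$. The distribution $\nu_j\propto\phi_jd$ therefore satisfies
$$\phi_jd\le\nu_j\le C\phi_jd\le C^2d.$$

**One graph for all admissible MDPs.** Let
$$\kappa(x,z)=\mathbb E_{(M',j)\sim p}\big[\phi_j(x)\mathbf 1\{z\notin W_j\}\big].$$
Call a state-action pair $x$ and a state $z$ *adjacent* if $\kappa(x,z)\le\tau$.

Fix any admissible $(M,i)$. Averaging the first residual over $p$ shows that $\kappa(x,z)$ has mean at most $\zeta$ when $x\sim d$ and $z\sim P_M(\cdot|x)$. So this transition is non-adjacent with probability at most $\zeta/\tau$.

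Define
$$\alpha_j(z)=\mathbb E_d[\phi_j(x)\mathbf 1\{x\text{ adjacent to }z\}]\le1,\qquad B_{ij}=\{z\notin W_i:\alpha_j(z)>\delta/C\}.$$
Separate the non-adjacent transitions, and use $P_M(z|x)\le C\mu(z)$ on the adjacent ones. The left side of (2) is then at most
$$\frac{C\zeta}\tau+C\,\mathbb E_\mu[\alpha_j\mathbf 1_{W_i^c}f]\le\frac{\delta^2}2+\delta\,\mathbb E_\mu f+C\mu(B_{ij}).$$
Hence two pairs are compatible whenever $\mu(B_{ij})+\mu(B_{ji})\le\delta^2/(2C)$.

**Sampling a fingerprint.** Draw $\xi=(M,i)\sim p$, and then $F=(x_1,\dots,x_k)\sim\nu_i^{\otimes k}$. Draw $\xi'=(M',j)$ afresh from the posterior $p(\cdot|F)$. The joint law is symmetric in $\xi$ and $\xi'$. In particular, given $\xi'$ alone, $F$ has law $\nu_j^{\otimes k}$.

Fix $z$. If $z\in B_{ij}$, one of two events occurs.

- We have $\alpha_j(z)>\delta/C$ and no $x_t$ is adjacent to $z$. This has probability at most $e^{-k\delta/C}$.
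- We have $z\notin W_i$ and some $x_t$ is adjacent to $z$. This has probability at most $kC\,\mathbb E_d[\kappa(x,z)\mathbf 1\{\kappa(x,z)\le\tau\}]\le kC\tau$.

Thus $\mathbb E\mu(B_{ij})\le\delta^2/(8C)$, and likewise for $B_{ji}$. By Markov's inequality, $\xi$ and $\xi'$ are compatible with probability at least $1/2$.

**Removing the fingerprint.** Let $I(\xi,\xi')$ indicate compatibility. Since $\nu_i^{\otimes k}\le C^{2k}d^{\otimes k}$,
$$\frac12\le\sum_{F,\xi'}p(\xi'|F)\sum_{\xi=(M,i)}p(\xi)\,\nu_i^{\otimes k}(F)\,I(\xi,\xi')\le C^{2k}\max_{\xi'}\sum_\xi p(\xi)I(\xi,\xi').\qquad∎$$

### C.5 Proof of Theorem 4

We combine many rarely entered versions of the two-branch instance of Mao et al. Let $b=\sqrt{768\varepsilon/H}\le1/5$ and $m=\lfloor C/(24b)\rfloor\ge1$.

**MDP structures.** The visible states are $m$ contexts, *gates* $x_{j,a}$ and *prizes* $z_{j,a}$ for $(j,a)\in[m]\times[2]$, waiting states $o_1,o_2$, and $\oplus$. The initial state is a uniform context. A gate or prize is *right* if $a=\theta_j$, and *wrong* otherwise.

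- Action $a$ at context $j$ leads to $x_{j,a}$ with probability $b$, and otherwise to $o_1$. A wrong gate is always entered red.
- A right gate moves to its prize with probability $b$. A wrong gate does so with probability $0$ if red and $2b$ if blue. Otherwise gates move to $o_2$.
- The state $o_1$ moves to $o_2$, which moves to a uniform context.
- A prize moves to $\oplus$ under action $1$, and to a uniform context under action $2$.

The template is balanced.

**Function classes.** The policy $\pi_\theta$ takes the right action at contexts, action $1$ at right prizes, and action $2$ elsewhere. Under it, wrong prizes have the same value as $o_2$, so its value function does not depend on colour. It never enters a wrong gate, so neither does its density ratio. This defines $\Pi,\mathcal Q,\mathcal W$, each of size at most $2^m$.

Let $\widetilde P$ treat every gate as right. It is exact on the support of $d_{\pi_\theta}$. For each $\theta$, include the state kernel of $\pi_\theta$ modified to treat every wrong gate as red. It does not depend on the colouring, and it is exact on reachable states.

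**Data distribution.** Give each of the six groups of visible states mass $1/6$, uniformly within the group. Transitions into gates and prizes have density at most $24mb\le C$. All other transitions, and $\mu_0$, have density at most $6$.

**Suboptimality.** A policy that reaches $\oplus$ with probability $t$ in each three-step cycle has return $\gamma^3t/(1-\gamma^3+\gamma^3t)$. If it is wrong with probability $p$ at a uniform context, then $t\le b^2(1-p)$. The policy $\pi_\theta$ attains $t=b^2$ and is optimal. Since $b^2\le1-\gamma^3\le3/H$, the loss is at least
$$\frac{\gamma^3b^2p}{4(1-\gamma^3)}\ge\frac{Hb^2p}{96}=8\varepsilon p.$$
Lemma 3, with probes drawn from all copies, gives $L\ge2^{m/6}/5$. ∎

## D Proof of Proposition 1

All four templates are balanced and have two actions. In (a)–(c), $m$ is arbitrary and $|\Pi|=2^m$, so it suffices to check the hypothesis of Lemma 3. We write $p$ for the probability of a wrong action at a probe.

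**(a)** Start at a uniform context. Both actions lead to one visible state $x$, with uniform colour after the right action and red after the wrong one. Red $x$ moves to $\ominus$, and blue $x$ moves to $\oplus$. Give the four groups mass $1/4$ each. The density ratio of the always-right policy does not depend on colour. With probes from all copies, the loss is $\gamma^2p/2\ge8\varepsilon p$.

**(b)** The initial state moves to a uniform red context. There the right action leads to $\oplus$ and the wrong one to $\ominus$. Blue contexts reverse these outcomes. Give the four groups mass $1/4$ each. Assigning the red values to both colours gives a value function that is exact on reachable states. With red probes, the loss is $\gamma^2p\ge8\varepsilon p$.

**(c)** Use the template of Appendix C.5 with arbitrary $m$. At any time, any policy is at a given gate or prize with probability at most $b/m$. Hence $\mu_\pi\le6\mu$ and $d_\pi\le12d$. The rest of that proof is unchanged.

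**(d)** Let $Y=\mathbb F_2^k$, and let $Y_\theta=\{y:\theta\cdot y=0\}$ for $\theta\ne0$. The initial state $\mathfrak s$ moves to a visible state $x$, coloured red.

- Red $x$ moves to a uniform element of $Y_\theta$ with probability $1/2$, and otherwise to $\ominus$.
- Blue $x$ moves to a uniform element of $Y\setminus Y_\theta$ with probability $1/2$, to $\oplus$ with probability $\gamma/2$, and otherwise to $\ominus$.
- On $Y$, action $1$ leads to $\oplus$ and action $2$ to $\ominus$.

Give $x$, $Y$ and $\ominus$ mass $1/4$ each, and $\mathfrak s$ and $\oplus$ mass $1/8$ each. On $Y$, let $\pi_\theta$ take action $1$ exactly on $Y_\theta$.

Both colours of $x$ have value $\gamma^2/2$, so the value function $Q_{\pi_\theta}$ in MDP $\theta$ is one known function. The policy $\pi_\theta$ is optimal with return $\gamma^3/2$, while every other member of $\Pi$ earns $\gamma^3/4$. A proper list must therefore contain $\pi_\theta$. For uniform $\theta$, Lemma 2 gives $L/|\Pi|\ge1/2-1/20$. ∎

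## References

- Amortila, Foster, Jiang, Krishnamurthy, Mhammedi (2024). Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. arXiv:2410.17904.
- Charikar, Steinhardt, Valiant (2017). Learning from untrusted data. STOC.
- Chen, Jiang (2022). Offline reinforcement learning under value and density-ratio realizability: The power of gaps. arXiv:2203.13935.
- Foster, Krishnamurthy, Simchi-Levi, Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. arXiv:2111.10919.
- Fox, Sudakov (2011). Dependent random choice. Random Structures & Algorithms.
- Jia, Rakhlin, Sekhari, Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
- Kleitman, Winston (1982). On the number of graphs without 4-cycles. Discrete Mathematics.
- Konyushkova et al. (2021). Active offline policy selection. NeurIPS.
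- Ledoux, Talagrand (1991). *Probability in Banach Spaces.* Springer.
- Liu, Snyder, Wei (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
- Mao, Zhang, Wang, Li (2024). On the role of general function approximation in offline reinforcement learning. ICLR.
- Pajor, Tomczak-Jaegermann (1986). Subspaces of small codimension of finite-dimensional Banach spaces. Proceedings of the AMS.
- Xie, Jiang (2021). Batch value-function approximation with only realizability. arXiv:2008.04990.
- Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics.
- Zhan, Huang, Huang, Jiang, Lee (2022). Offline reinforcement learning with realizability and single-policy concentrability. arXiv:2202.04634.
- Zhang, Chen, Pavan, Vinodchandran, Yang, Wang (2025). List replicable reinforcement learning. arXiv:2512.00553.
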